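\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Multi-Layer Free Energy of Noiseless Sign Networks Holds up to Subexponential Depth and No Further}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The free energy of multi-layer generalized linear estimation was derived, and later proved, for a fixed number of layers. We ask how fast the depth $L$ may grow with the width $n$. We treat square Gaussian layers, a uniform binary signal, and sign-symmetric activations with values $\pm1$. For a noisy activation the fixed-depth free energy is correct uniformly over all depths. For a noiseless one it is correct whenever $\log L=o(n)$. The noiseless sign activation shows that this range cannot be enlarged: at depth $e^{\tau n}$ its free energy has fallen by at least $\tau$, or to zero. For this activation we characterize the free energy at every large depth, though not in closed form, as the rate at which a random code sent through a constant number of layers has error probability $1/L$. It reaches zero at an explicit variational constant $\tau=\cE$, and equals $\cE-\tau$ on an interval below $\cE$. For a signal of $\gamma n$ bits with $\gamma$ small, the minimal reconstruction error jumps from $0$ to $1$ at $\tau=\cE-\gamma\log2$.
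\end{abstract}

Mean-field theories of deep networks let the width diverge while the number of layers stays fixed. Their predictions are often read as statements about very deep systems, which amounts to exchanging two limits. The theory of multi-layer generalized linear measurements (ML-GLM) of Manoel, Krzakala, M\'ezard and Zdeborov\'a \cite{mkmz} is of this kind. It gives the free energy of the posterior, and from it the region where a signal can be reconstructed from the output of a random network. Here we determine how far in depth this theory extends for networks of symmetric binary units, such as the hidden units of the decoder example in \cite{mkmz}.

Section \ref{sec:problem} defines the model and states the results. Section \ref{sec:replicas} studies replicas sent through the same weights. Section \ref{sec:free} extends the fixed-depth free energy to every subexponential depth. Section \ref{sec:sign} shows that it fails for the sign network at every exponential depth, and describes the transitions that occur there.

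\section{Problem statement}
\label{sec:problem}

{\bf Binary ML-GLM:} Let $W^1,W^2,\dots$ be independent $n\times n$ matrices with i.i.d.\ $\mathcal N(0,1/n)$ entries. Unlike \cite{mkmz}, we number the layers starting from the signal. The signal $h^0=x$ is uniform on $\Sigma=\{\pm1\}^n$. Given $z^\ell=W^\ell h^{\ell-1}$, the entries of $h^\ell\in\Sigma$ are drawn independently from
\[
P_{\rm out}(\pm1\,|\,z^\ell_\mu)=\tfrac12\big(1\pm g(z^\ell_\mu)\big),
\]
where $g:\mathbb R\to[-1,1]$ is a fixed odd measurable function. The activation is \emph{noiseless} if $|g|=1$ almost everywhere, and \emph{noisy} otherwise. The units $\sgn(z+\mathcal N(0,\Delta))$ of \cite{mkmz} are covered for every $\Delta\ge0$. The \emph{sign network} is the case $g=\sgn$.

We observe $y=h^L$ and the weights $W$. The normalization of the posterior is $Z_L=P(y|W)$, and the free energy is
\[
\phi_n(L)=-\tfrac1n\E\log Z_L=\tfrac1nH(y|W).
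\]
In the noiseless case $Z_L$ is the fraction of inputs with the same output as $x$, and $n\phi_n(L)=I(x;y|W)$.

{\bf Main results:} The first theorem compares a growing depth with a constant one.

\begin{theorem}\label{thm:valid}
For every $g$ as above and every $\eps>0$ there are $K$ and $c>0$ such that, for large $n$,
\[
\phi_n(K)-\eps\le\phi_n(L)\le\phi_n(K)
\]
holds in the following ranges.

(a) If the activation is noisy, it holds for all $L\ge K$, and moreover $I(x;y|W)\le\eps n$.

(b) If the activation is noiseless, it holds for $K\le L\le e^{cn}$.
\end{theorem}

To go beyond this range, define for a noiseless activation
\begin{align*}
P_K(R)&=\E\min\{1,e^{nR}Z_K\},\\
R_K(L)&=\min\{R\ge0:\ P_K(R)\ge1/L\}.
\end{align*}
Both depend on $n$. For $R\ge 0$, $P_K(R)$ is within a constant factor of the probability that $K$ layers confuse $x$ with one of $e^{nR}$ independent uniform inputs.

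\begin{theorem}\label{thm:curve}
For the sign network,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{L\ge K}\big|\phi_n(L)-R_K(L)\big|=0 .
\]
\end{theorem}

Let $p(d)=\frac2\pi\arcsin\sqrt d$, let $D$ be the binary relative entropy, and put
\begin{equation}\label{eq:E}
\cE=\inf\sum_{j=1}^{m}D\big(d_j\,\|\,p(d_{j-1})\big).
\end{equation}
The infimum is over finite sequences in $[0,1]$ with $d_0=1/2$ and $d_m=0$. Numerically $\cE\approx0.46$. The proofs use only $0<\cE<0.54$.

\begin{theorem}\label{thm:explicit}
For the sign network there is $r\in(0,\cE)$ such that, for every fixed $K\ge1$ and $\tau>0$, with $L=\lfloor e^{\tau n}\rfloor$:

(a) $(\cE-\tau)_+-o(1)\le\phi_n(L)\le(\phi_n(K)-\tau)_++o(1)$;

(b) $\phi_n(L)\to(\cE-\tau)_+$ if $\tau>\cE-r$;

(c) $\cE+r\le\phi_n(K)\le0.63$ for large $n$.
\end{theorem}

By (c) and Theorem \ref{thm:valid}, the free energy lies strictly above the line $\cE-\tau$ for small $\tau$. It joins that line before $\tau=\cE$ and follows it down to zero.

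\begin{theorem}\label{thm:mmse}
There is $\gamma_0>0$ such that the following holds for $0<\gamma<\gamma_0$. Give the sign network a uniform signal in $\{\pm1\}^k$, $k=\lfloor\gamma n\rfloor$, through a Gaussian first layer of size $n\times k$, and let $L=\lfloor e^{\tau n}\rfloor$.

If $0\le\tau<\cE-\gamma\log2$, then $(y,W)$ determines $x$ with probability tending to one. If $\tau>\cE-\gamma\log2$, the minimum mean-squared error (MMSE) per coordinate tends to $1$.
\end{theorem}

{\bf Context:} The replica formula is a theorem for one layer \cite{barbier} and two layers \cite{gabrie}. Chen and Xia \cite{chenxia} proved convergence to a variational formula of this type at any fixed depth. Their result covers bounded i.i.d.\ signals, Gaussian weights, smooth bounded activations with bounded derivatives, and Gaussian noise on the output. The state evolution of \cite{mkmz} is also rigorous at fixed depth \cite{gerbelot}.

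Our four theorems do not use these results, but they combine with \cite{chenxia} as follows. Write the activation as $\sgn(g(z)-\xi)$ with $\xi$ uniform on $[-1,1]$, and approximate it in Gaussian $L^2$ by a smooth one. At fixed depth, the covariance recursion shows that the two outputs are close in normalized mean square. Mutual information across a Gaussian channel is continuous in this distance \cite{pw}. By Fano's inequality it approaches $H(y|W)$, per coordinate and uniformly in $n$, as the output noise vanishes. Hence $\phi_n(K)$ has a limit $\phi(K)$, namely the formula of \cite{chenxia} with the smoothing and the noise removed. For the sign network, Theorems \ref{thm:valid} and \ref{thm:explicit} then give
\[
\sup_{L\le L_n}|\phi_n(L)-\phi(L)|\to0\quad\Longleftrightarrow\quad\log L_n=o(n).
\]

Earlier work on large depth mostly concerns other observables. Norms in linear and ReLU networks depart from mean-field theory when $L$ is of order $n$ \cite{hanin}, and \cite{relu} studies how depth affects recovery from a perturbed ReLU representation. Large deviations of the overlap in random layered networks are computed in \cite{lisaad}.

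The closest precursor is due to Bastolla and Parisi \cite{bp}. They used the overlap chain of Section \ref{sec:replicas} to estimate, non-rigorously, the probability that a trajectory of a recurrent sign network closes, and the exponent (\ref{eq:E}) goes back to their analysis. That chain governs two trajectories and hence $\E Z_L$. Theorem \ref{thm:explicit}(c) shows that this annealed quantity does not give the free energy. For comparison, compositions of uniformly random maps of $\Sigma$ collapse after about $2^n$ steps \cite{dalal}.

We also borrow ideas from coding theory. The two regimes in Lemma \ref{lem:collapse} parallel the sphere-packing and straight-line parts of the random coding exponent \cite{gallager}. Error exponents were used for long cascades of channels in \cite{nft}. Lemma \ref{lem:steep} is a blowing-up argument in the spirit of \cite{agk}.

We do not obtain a closed form for the part of the curve above the line $\cE-\tau$, nor do we prove that $\phi_n$ converges there. All our results concern Bayes-optimal inference, with no restriction on computation.

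\section{Replicas and their analysis}
\label{sec:replicas}

Throughout, $\delta>0$ is a small constant and $H$ also denotes the binary entropy in nats. The width $n$ is large in terms of all constants, uniformly in $L$ and $R$. ``With high probability'' (w.h.p.) has the same uniformity.

For two states let $d$ be the fraction of coordinates where they differ, and let $q=1-2d$. The pair is \emph{close} if $\min\{d,1-d\}\le\delta$, \emph{central} if $|d-1/2|\le\delta$, and \emph{intermediate} otherwise. Each state is close to $V\le2e^{nH(\delta)}$ states.

Given the weights, let $\nu_{a,b}$ be the law at time $b$ of a trajectory started uniformly at time $a$. Put $Z_{a,b}=\nu_{a,b}(h^b)$, so that $Z_L=Z_{0,L}$. Let $Z^\delta_{a,b}$ be the $\nu_{a,b}$-mass of the states close to $h^b$, and write $Z^\delta_L=Z^\delta_{0,L}$.

{\bf Symmetry:} The law of a layer is invariant under signed permutations of its input and, since $g$ is odd, of its output. So each $h^\ell$ is uniform. Moreover the variables $Z_{a,b},Z^\delta_{a,b}$ with $a\ge t$ are independent of everything up to time $t$, and their joint law is invariant under time shifts.

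Let $a\le a'\le b$. Averaging $\nu_{a,b}$ over the layers up to $a'$ gives $\nu_{a',b}$. Given the later layers and $h^b$, the layers $a+1,\dots,a'$ therefore have density $Z_{a,b}/Z_{a',b}$ with respect to their Gaussian law. This yields
\begin{equation}\label{eq:change}
\PP\big(Z_{a,b}\le\lambda Z_{a',b}\,\big|\,W^{a'+1},\dots,W^b,h^b\big)\le\lambda .
\end{equation}
The case $a'=b$ reads $\PP(Z_{a,b}\le\lambda2^{-n})\le\lambda$. So the variables $-\frac1n\log Z_{a,b}$ are uniformly integrable, and high-probability bounds on them pass to expectations. Also $\phi_n(L)$ is non-increasing in $L$, because forgetting the first layers can only increase the entropy of $y$.

\begin{lemma}\label{lem:ball}
We have $\E[Z^\delta_K/Z_K]\le V$ and $\E Z_K^\delta\le V\E Z_K$. For every $\lambda>0$,
\[
\PP(Z^\delta_K\ge\lambda)\le2\,\PP(Z_K\ge\lambda/V^2).
\]
\end{lemma}
\begin{proof}
Fix the weights, so that $y$ has law $\nu=\nu_{0,K}$. The first two bounds follow by summing over close pairs $(y,y')$, using $2\nu(y)\nu(y')\le\nu(y)^2+\nu(y')^2$ for the second.

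Let $S=\{y':\nu(y')\ge\lambda/V\}$, so $|S|\le V\nu(S)/\lambda$. Every $y$ with $Z^\delta_K\ge\lambda$ is close to a point of $S$, so there are at most $V^2\nu(S)/\lambda$ such $y$. Those among them with $\nu(y)<\lambda/V^2$ have total mass at most $\nu(S)$.
\end{proof}

{\bf The overlap chain:} Send two trajectories through the same weights with independent noise. Their distance is a Markov chain,
\[
nd_{\ell+1}\sim{\rm Bin}\Big(n,\frac{1-\kappa(q_\ell)}2\Big),\qquad\kappa(q)=\sum_{j\ {\rm odd}}a_jq^j,
\]
where the $a_j$ are the squared Hermite coefficients of $g$. We have $a_1\le2/\pi$ and $\sum_ja_j\le1$, the latter strictly in the noisy case. So $|\kappa(q)|<|q|$ for $0<|q|<1$, and also for $|q|=1$ in the noisy case. For the sign network the binomial parameter is $p(d_\ell)$.

\begin{lemma}\label{lem:chain}
There is $K_0=K_0(\delta)$ with the following property. Fix a number of steps $T$ and any initial pair. Except with probability $e^{-3n}$, the pair is intermediate at no more than $K_0$ of the times in $[0,T]$ that precede its first close time. In the noisy case, with the same exception, it is non-central at no more than $K_0$ times in $[0,T]$. A pair that is not close is w.h.p.\ central $K_0$ steps later.
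\end{lemma}
\begin{proof}
Let $2\theta>0$ be the minimum of $q-\kappa(q)$ on $[2\delta,1-2\delta]$, or on $[2\delta,1]$ in the noisy case. Say that a step fails if $|q_{\ell+1}-\kappa(q_\ell)|>\theta$. This has conditional probability at most $2e^{-n\theta^2/2}$. A step that does not fail keeps a central pair central, and lowers $|q|$ by at least $\theta$ when $|q|$ lies in the above interval. Fix an integer $m>6/\theta^2$. The probability of $m$ or more failures is at most $(2T)^me^{-nm\theta^2/2}\le e^{-3n}$. Take $K_0=m\lceil1+1/\theta\rceil$.
\end{proof}

\begin{lemma}\label{lem:central}
Consider a law on pairs or triples of states that is invariant under simultaneous signed permutations. On pairwise central configurations it is at most $e^{\delta n}$ times the uniform law.
\end{lemma}
\begin{proof}
An orbit is determined by the frequencies of the two or four column patterns modulo sign. For a triple these are $(1+\sigma q_{12}+\sigma'q_{13}+\sigma\sigma'q_{23})/4$ with $\sigma,\sigma'=\pm1$. By the method of types, a pairwise central orbit has uniform measure at least $(n+1)^{-4}e^{-12\delta^2n}\ge e^{-\delta n}$.
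\end{proof}

The lemma also applies to a fixed configuration entering fresh layers, since a random signed permutation can be absorbed in the next matrix.

\section{Free energy at growing depth}
\label{sec:free}

A replica that ends on the true trajectory must have left the central zone shortly before reaching it. By Lemma \ref{lem:central} it then looked like a fresh uniform input. This reduces long networks to short ones.

{\bf Noisy activations:} We prove Theorem \ref{thm:valid}(a). Let $L\ge K=K_0+1$. Start a replica either from an independent uniform input or from $x$. Let $Z'$ be the probability that it ends at $h^L$, given the weights and the true trajectory. Then $-\E\log Z'$ equals $H(y|W)$ in the first case and $H(y|x,W)$ in the second.

Write $Z'\le\sum_{j=1}^KX_j+Y$. Here $X_j$ counts replicas that are central at time $L-j$, and $Y$ counts those central at none of these times. Lemmas \ref{lem:chain} and \ref{lem:central} give
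\[
\E Y\le e^{-3n},\qquad\E[X_j/Z_{L-j,L}]\le e^{\delta n}.
\]
By Markov's inequality and (\ref{eq:change}), w.h.p.
\[
X_j\le e^{2\delta n}Z_{L-j,L}\le e^{3\delta n}Z_{L-K,L}
\]
and $Y\le e^{-2n}\le Z_{L-K,L}$. Hence $-\frac1n\E\log Z'\ge\phi_n(K)-4\delta$. Both entropies are at most $n\phi_n(K)$, so both claims follow. \hfill$\square$

{\bf Noiseless activations:} From now on $|g|=1$ almost everywhere. Trajectories that meet stay together, so $Z_K\ge2^{-n}$, and $Z_K$ and $P_K$ are non-decreasing in $K$. If $U$ is independent and uniform on $[0,1]$, then
\begin{equation}\label{eq:U}
P_K(R)=\PP(U\le e^{nR}Z_K).
\end{equation}

\begin{lemma}\label{lem:union}
For every $\eps>0$ there are $K(\eps)$ and $C$ such that, for all $K\ge K(\eps)$, $L\ge1$ and $R\ge0$,
\[
P_L(R)\le CL\,P_K(R+\eps).
\]
\end{lemma}
\begin{proof}
Choose $\delta$ with $\delta+2H(\delta)<\eps$. It suffices to treat $K=K_0+1$ and $R\le\log2$. An input with the same output as $x$ has a first close time $t\le L$. Therefore
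\[
Z_L\le\sum_{t\le K}Z^\delta_t+\sum_{K<t\le L}\ \sum_{j=1}^KX_{t,j}+Y.
\]
Here $X_{t,j}$ is the fraction of inputs that are central at time $t-j$ and close at time $t$, and $Y$ is the fraction that are intermediate at $K$ consecutive times. Lemma \ref{lem:chain} gives $e^{nR}\E Y\le Le^{nR-3n}\le LP_K(R)$.

Condition on $h^{t-j}$ and the later layers. By Lemma \ref{lem:central}, the mean of $X_{t,j}$ is then at most $e^{\delta n}Z^\delta_{t-j,t}$. Jensen's inequality, (\ref{eq:U}) and Lemma \ref{lem:ball} give
\[
\E\min\{1,e^{nR}X_{t,j}\}\le2P_j(R+\eps)\le2P_K(R+\eps).
\]
The terms $Z^\delta_t$ obey the same bound. Since $u\mapsto\min\{1,u\}$ is subadditive, the lemma follows.
\end{proof}

To absorb the factor $L$ we need exponential concentration at constant depth. The activation is discontinuous, but the network is still uniformly continuous on $\Sigma$ at macroscopic scale.

\begin{lemma}\label{lem:steep}
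For every $K$ and $\eps>0$ there is $c>0$ such that, for $R\ge0$,
\[
P_K(R+\eps)\ge\min\{1/5,\ e^{cn}P_K(R)\}.
\]
If $P_K(R)\ge1/5$, then $P_K(R+\eps)\ge1-e^{-cn}$.
\end{lemma}
\begin{proof}
First consider one layer and a tolerance $\delta'>0$. Choose a Lipschitz function $\tilde g$ such that $\{|g-\tilde g|>1/2\}$ has Gaussian measure at most $\zeta$. Call $W$ good if $\|W\|_{\rm op}\le5$ and, for every $h\in\Sigma$, at most $\delta'n/3$ entries of $Wh$ fall in this set. The second condition fails with probability at most $4^n\zeta^{\delta'n/3}$. For small $\zeta$, then, $W$ is good except with probability $e^{-3n}$.

Let $W,W'$ be good with $\|W-W'\|_{\rm op}\le\theta$, and let $d(h,h')\le\theta$. Then $|Wh-W'h'|\le(10\sqrt\theta+\theta)\sqrt n$. Outside the exceptional entries, different outputs force the values of $\tilde g$ to differ by at least $1$. So for small $\theta$ the outputs are at distance at most $\delta'$.

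Apply this to the layers $K,K-1,\dots,1$ in turn. We obtain $\theta\le\delta/4$ such that two good networks whose matrices differ by at most $\theta$ in operator norm have outputs within $\delta/2$ of each other on every input.

By symmetry we may fix $x$. In (\ref{eq:U}) write $U=\Phi(\omega)$, where $\omega$ is standard normal with distribution function $\Phi$. Work in the standard Gaussian space of $(\sqrt nW^1,\dots,\sqrt nW^K,\omega)$. Let $G$ be the set where the network is good and $|\omega|\le3\sqrt n$. It has measure at least $1-e^{-2n}$. So
\[
A=G\cap\{U\le e^{nR}Z_K\}
\]
has measure at least $P_K(R)/2$.

Take a point of $G$ within distance $\theta\sqrt n$ of a point of $A$. Inputs that shared the output of $x$ now have outputs close to that of $x$, and $\log U$ has changed by at most $\delta n$. So at the new point $U\le e^{n(R+\delta)}Z^\delta_K$.

The Gaussian isoperimetric inequality \cite{borell} says that the $t$-neighborhood of a set of measure $m$ has measure at least $\Phi(\Phi^{-1}(m)+t)$. This is at least $\min\{1/2,me^{t^2/2}\}$. Take $t=\theta\sqrt n$ and $2\delta+2H(\delta)<\eps$. The first claim now follows from the tail bound of Lemma \ref{lem:ball}.

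If $P_K(R)\ge1/5$, the complement of the neighborhood is exponentially small. By Lemma \ref{lem:ball}, $Z_K^\delta\le Ve^{\delta n}Z_K$ except with probability $e^{-\delta n}$. This gives the second claim.
\end{proof}

Applied on both sides of $R_K(5)$, the lemma shows that $-\frac1n\log Z_K-R_K(5)\to0$ in probability. Thus $R_K(5)=\phi_n(K)+o(1)$. For fixed $K$ and $\eps$ there is consequently $c>0$ with
\begin{gather}
Z_K\ge e^{-n(\phi_n(K)+\eps)}\quad\text{w.h.p.},\label{eq:typ}\\
P_K(R)\le e^{-cn}\quad\text{for }0\le R\le\phi_n(K)-\eps .\label{eq:tail}
\end{gather}

\begin{proof}[Proof of Theorem \ref{thm:valid}(b)]
Let $K\ge K(\eps)$. We have $\PP(Z_L\ge e^{-nR})\le P_L(R)$. So Lemma \ref{lem:union} and (\ref{eq:tail}) give, for $L\le e^{cn/2}$,
\begin{equation}\label{eq:whp}
Z_L\le e^{-n(\phi_n(K)-2\eps)}\quad\text{w.h.p.}
\end{equation}
Take expectations of logarithms and rename $\eps$ and $c$. The upper bound is monotonicity.
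\end{proof}

The same lemmas give half of Theorem \ref{thm:curve}. Let $K\ge K(\eps)$ and $L\ge5$, and suppose $R=R_K(L)-3\eps\ge0$. Then $P_K(R+2\eps)<1/L\le1/5$, so $P_K(R+\eps)\le e^{-cn}/L$ by Lemma \ref{lem:steep}. Hence $P_L(R)\le Ce^{-cn}$, and
\begin{equation}\label{eq:lower}
\phi_n(L)\ge R_K(L)-4\eps .
\end{equation}

\section{Results for the sign network}
\label{sec:sign}

Let $g=\sgn$. We use $p(d)\ge\frac2\pi\sqrt d$, the symmetry $p(1-d)=1-p(d)$, and the Chernoff bound $\PP({\rm Bin}(m,p)\le mp/2)\le e^{-mp/8}$. The square root is essential. It makes the gains below larger than the losses $O(\delta\log\frac1\delta)$ incurred by treating close states as equal.

{\bf Moments:} A path in (\ref{eq:E}) has a step from $d\ge\delta$ to $d<\delta$, so $\cE\ge D(\delta\|p(\delta))>0$. The path $\frac12,\frac14,0$ gives $\cE<0.54$.

Let $m_t$ be the fraction of inputs whose trajectory, compared with that of $x$, has $0.05\le q_{t-1}<1-2\delta$ and $d_t\le\delta$. Split the inputs by their first close time, and use that the network is an odd map. This gives
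\begin{equation}\label{eq:split}
Z_K\le2\sum_{t=1}^Km_t+Y,\qquad\E Y\le e^{-0.65n}.
\end{equation}
Indeed $Y$ accounts, up to a global sign, for first close time $0$ and for $q_{t-1}<0.05$. Its mean is at most
\[
2(K+1)e^{nH(\delta)}(1-p(0.475))^{(1-\delta)n},
\]
and $-\log(1-p(0.475))>0.66$.

\begin{lemma}\label{lem:moments}
(a) $\E Z_K\le(n+1)^Ke^{-n\cE}$. For every $\eps>0$ and all large $K$, $\E Z_K\ge e^{-n(\cE+\eps)}$.

(b) There is $r\in(0,\cE)$ such that, for every fixed $K\ge1$,
\[
\E Z_K^2\le e^{-n(\cE+2r)},\qquad\cE+r\le\phi_n(K)\le0.63 .
\]
\end{lemma}
\begin{proof}
(a) $\E Z_K$ is the probability that $d_K=0$ for two independent uniform inputs. Their initial distance is distributed as one step of the chain from $1/2$. A step from $d$ to $d'$ has probability between $e^{-nD(d'\|p(d))}/(n+1)$ and $e^{-nD(d'\|p(d))}$. Sum over paths for the upper bound. For the lower bound, stop a nearly optimal path at its first zero and round it to multiples of $1/n$. We also record that
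\begin{equation}\label{eq:last}
\E(1-p(d_{t-1}))^n=\E Z_t\le e^{-n\cE+o(n)} .
\end{equation}

(b) \emph{Second moment.} Consider three states, no two of them close. A row gives equal signs to states $1,2$ and the opposite sign to state $3$ with probability
\[
\beta=\tfrac12\big(p(d_{13})+p(d_{23})-p(d_{12})\big).
\]
By the triangle inequality there are $u\in[\delta,d_{13}]$ and $v\in[\delta,d_{23}]$ with $d_{12}\le u+v\le1-\delta$. Then
\[
2\beta\ge p(u)+p(v)+p(1-u-v)-1 .
\]
This is symmetric in its three arguments, so we may assume $u\le v$ and $u+v\le2/3$. From $p'(d)=1/(\pi\sqrt{d(1-d)})$ we get
\[
p(u+v)-p(v)\le\sqrt3(\sqrt2-1)\tfrac2\pi\sqrt u .
\]
Hence $\beta\ge\sqrt\delta/12$.

Now $\E Z_K^2$ is the probability that three independent uniform inputs share an output. Let $t$ be the first time some pair, say $(1,2)$, is close. Let $t'\ge t$ be the first close time of $(1,3)$. Relabeling and changing signs of inputs cost a factor $12$, so assume $d_{12}\le\delta$ at time $t$ and $d_{13}\le\delta$ at time $t'$. The case $t=0$ has probability at most $2^{-n}V\le e^{-0.65n}$.

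For $t\ge1$, condition on time $t-1$. If $t'=t$, all three signs agree on at least $(1-2\delta)n$ rows. This has probability at most
\[
e^{nH(2\delta)}\big[(1-p(d_{12}))(1-\beta)\big]^{(1-2\delta)n}.
\]
If $t'>t$, the same bound holds without the factor $1-\beta$, and step $t'$ contributes a further factor $e^{-np(\delta)/8}$. By (\ref{eq:last}) and Jensen's inequality, the total over $t\ge1$ is at most
\begin{equation}\label{eq:gain}
\exp\big(-n[\cE+c\sqrt\delta-O(\delta\log\tfrac1\delta)]\big),
\end{equation}
with absolute constants. Fix $\delta$ small.

\emph{Lower bound on $\phi_n$.} Condition on the past and on $z^t$. A state at overlap $q$ from $h^{t-1}$ agrees with $h^t$ on row $\mu$ with probability $\Phi(\lambda|z^t_\mu|)$, independently over rows, where $\lambda=q/\sqrt{1-q^2}$.

For $0.05\le q\le1-2\delta$ and $z$ standard normal, $X=\Phi(\lambda|z|)$ lies in $[\frac12,1]$ and has mean $1-p(d)$. Its variance is at least $c\min\{1,1/\lambda\}\ge c\sqrt\delta$. Strong concavity of the logarithm gives
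\[
\E\log X\le\log(1-p(d))-c\sqrt\delta/2 .
\]
By the Glivenko--Cantelli theorem, w.h.p.\ the empirical mean of $\log\Phi(\lambda|z^t_\mu|)$ is at most $\E\log X+\delta$, for all $\lambda\ge0$. For such $z^t$, the conditional probability of $d_t\le\delta$ is at most
\[
e^{nH(\delta)}2^{\delta n}e^{n(\E\log X+\delta)} .
\]
By (\ref{eq:last}), the mean of $m_t$ on this event obeys a bound of the form (\ref{eq:gain}). Markov's inequality and (\ref{eq:split}) give $\phi_n(K)\ge\cE+r$ for some $r>0$ independent of $K$.

\emph{Upper bound on $\phi_n$.} For $y=\sgn(Wx)$, splitting $W$ along $x$ gives $|W^{\top}y|^2/n\to1+2/\pi>1.6$ in probability. For a fixed $y$, $|W^{\top}y|^2$ is $\chi^2_n$. So the expected number of $y$ with $|W^\top y|^2\ge1.6n$ is at most $2^ne^{-n(0.6-\log1.6)/2}\le e^{0.629n}$. Hence $\phi_n(K)\le\phi_n(1)\le0.63$.
\end{proof}

{\bf Rare layers:} At an arbitrarily small exponential cost, one layer makes $Z_K$ exponentially larger than its typical value. It matters that the gain does not depend on $K$.

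\begin{lemma}\label{lem:boost}
For every $\eps>0$ there is $a\in(0,\eps)$ such that, for every fixed $K\ge1$,
\[
\PP\big(Z_K\ge e^{-n(\phi_n(K)-a)}\big)\ge e^{-\eps n}.
\]
\end{lemma}
\begin{proof}
Put $s=\phi_n(K)\le0.63$. By (\ref{eq:typ}) and (\ref{eq:split}), some $t\le K$ has $m_t\ge e^{-n(s+2\delta)}$ with probability at least $1/(2K)$.

Let $J$ be the first $\lfloor\delta^{1/4}n\rfloor$ rows of $W^t$. Define $m'$ like $m_t$, but ignoring disagreements on the rows in $J$. Each input counted by $m'$ disagrees with $x$ on each row of $J$ with probability at least $p(\delta)$. Also $\delta n\le|J|p(\delta)/2$. So, given everything except these rows, the mean of $m_t$ is at most $m'e^{-|J|p(\delta)/8}$. By Markov's inequality, with probability at least $1/(4K)$,
\[
m'\ge e^{-n(s+3\delta)+|J|p(\delta)/8}.
\]

Now expose the rows of $J$ one at a time, discarding the inputs that disagree with $x$. Choose $\Lambda$ with $2\Phi(-\Lambda/20)=p(\delta)/32$, so that $\Lambda^2=O(\log\frac1\delta)$. Given $z^t_\mu\ge\Lambda$, a state at overlap at least $0.05$ disagrees on row $\mu$ with probability at most $\Phi(-\Lambda/20)$. Thus, with conditional probability at least $\Phi(-\Lambda)/2$, the row discards at most a fraction $p(\delta)/32$ of what remains. If this happens for every row of $J$, then
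\[
Z^\delta_t\ge e^{-n(s+3\delta)+|J|p(\delta)/16}.
\]
The overall probability is at least $\exp(-O(\delta^{1/4}\log\frac1\delta)n)$. Apply the tail bound of Lemma \ref{lem:ball} and $Z_K\ge Z_t$. For small $\delta$ the claim holds with $a=\delta^{3/4}/40$.
\end{proof}

{\bf Collapse of the image:} We now show that the bound (\ref{eq:lower}) is attained. The states that survive a long network are not a random code, so we prove that \emph{every} large set of states keeps shrinking at the required rate.

\begin{lemma}\label{lem:collapse}
Let $\eta>0$ and let $K$ be a sufficiently large constant. If $R_K(L)\le\phi_n(K)-\eta$, then w.h.p.\ $L$ layers map $\Sigma$ onto at most $e^{n(R_K(L)+\eta)}$ states.
\end{lemma}
\begin{proof}
\emph{Constants.} Put $s=\phi_n(K)$ and $K_*=K(\eta/2)$, and let $K\ge K_*$. Lemma \ref{lem:union} gives
\[
1/L\le P_K(s-\eta)\le CK\,P_{K_*}(\phi_n(K_*)-\eta/2).
\]
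By (\ref{eq:tail}), $L\ge e^{c_0n}$ with $c_0>0$ depending only on $\eta$.

Let $\eps=\min\{\eta,c_0\}/10$, and take $a$ from Lemma \ref{lem:boost}. Require also $K\ge K(\eps)$ and $K\ge K(a/8)$. Choose $\delta\le\eps/2$ with $H(\delta)\le a/8$ and $1-p(\delta)\ge e^{-\eps}$. Put
\[
R=R_K(L)+\eps,\qquad\Pi=P_K(R),\qquad M=e^{n(R+7\eps)}.
\]
By Lemma \ref{lem:steep}, $\Pi\ge e^{cn}/L$ for some $c>0$.

We claim that there is a level $\alpha$, with $w=\PP(Z_K\ge\alpha)$, such that
\begin{equation}\label{eq:level}
\alpha\ge e^{-n(s-a)},\quad w\ge\frac{\Pi}{n^2},\quad w\alpha\ge\frac{\Pi e^{-n(R+\eps)}}{n^2}.
\end{equation}
Cutting $[2^{-n},1]$ into ranges of ratio $e$ gives a level with $w\min\{1,e^{nR}\alpha\}\ge\Pi/n^2$. If it meets the first condition, we keep it. Otherwise $\Pi/n^2\le e^{n(R-s+a)}\le e^{-\eps n}$, and $\alpha=e^{-n(s-a)}$ works by Lemma \ref{lem:boost}.

\emph{Reduction.} Take $N\ge2M$ states $x_1,\dots,x_N$, distinct up to sign. Say that one of them \emph{collides} if its image equals, up to sign, the image of another. The number of distinct states drops by at least half the number that collide. We show that a block of boundedly many layers removes in expectation a fraction at least
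\[
f=\min\{\Pi/n^3,\ e^{-5\eps n}/2\}
\]
of the states. This suffices, because $fL$ is exponentially large. After $j$ blocks, at least $2M$ states remain with probability at most $2^n(1-f)^j$. So w.h.p.\ the final image has at most $4M\le e^{n(R_K(L)+\eta)}$ points.

Let $B=5K_0(\delta)$ and $T=B+K$. Call the output $h^T$ \emph{heavy} if $Z_{t,T}\ge1/M$ for some $t\in[0,B]$.

\emph{Case 1: the output is heavy with probability at least $w/8$.} Then some $t$ has $w_t:=\PP(Z_{t,T}\ge1/M)\ge w/(8B+8)$. Let $S=\{y:\nu_{t,T}(y)\ge1/M\}$. By symmetry each $x_i$ lands in $S$ with probability $w_t$. On the other hand $\E|S|\le M\E\nu_{t,T}(S)=Mw_t$. The expected loss is at least $(N-M)w_t\ge fN$.

\emph{Case 2: the output is heavy with probability below $w/8$.} We first find mergers that happen late in the block. The event $Z_{B,T}\ge\alpha$ has probability $w$. Given this event, (\ref{eq:change}) shows that $Z_T\ge\alpha/4$ with probability at least $3/4$. The inputs that come close to the true trajectory by time $B$ have mass at most $\sum_{t\le B}Z^\delta_t$, which is independent of $Z_{B,T}$. By Lemma \ref{lem:ball} and (\ref{eq:whp}), w.h.p.\ this sum is at most
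\[
(B+1)\,nV e^{-n(s-a/4)}\le\alpha/8 .
\]
So, with probability at least $w\alpha/16$, two independent uniform inputs are never close in $[0,B]$ and reach the same output, which is not heavy.

By Lemma \ref{lem:chain}, such a pair is central at some time $t_0\le K_0$, except with probability $e^{-3n}$. Fix the most likely $t_0$ and the most likely central distance $d_*$ at that time. For a pair of trajectories, let $A$ be the event that
\begin{itemize}
\item they have the same state at time $T$,
\item they are not close at any time in $[t_0,B]$, and
\item their common output has $\nu_{t,T}$-mass below $1/M$ for every $t\in[t_0,B]$.
\end{itemize}
A pair at distance $d_*$ at time $t_0$ satisfies $A$ with probability at least $w\alpha/n^2$.

Start $x_1,\dots,x_N$ at time $t_0-K_0-1$, adding layers before time $0$ as needed. The block consists of the layers from then until $T$. Write $A_{ij}$ for the event $A$ applied to $x_i,x_j$.

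Since $N\gg V$, at least half of the pairs are not close at the start. Such a pair is w.h.p.\ central at time $t_0-1$. One more step takes it to distance $d_*$ with probability at least $e^{-\delta n}$, by the binomial estimate in Lemma \ref{lem:moments}. With (\ref{eq:level}), the average of $\PP(A_{ij})$ over $i\ne j$ is therefore at least $2\rho$, where
\[
\rho=\Pi e^{-n(R+2\eps)} .
\]

We need two upper bounds. Put $\bar\rho=\Pi e^{-n(R-2\eps)}$. By Lemma \ref{lem:union} and $P_K(R+u)\le e^{nu}P_K(R)$,
\[
\E[Z_{t,T};\,Z_{t,T}<1/M]\le\frac{P_T(R+7\eps)}{M}\le CTe^{-\eps n}\bar\rho .
\]
With $Z_{t,T}^2$ in place of the first $Z_{t,T}$, the bound gains a factor $1/M$. Note that $\bar\rho/M\ge4^{-n}\gg e^{-3n}$.

On $A_{ij}$, Lemma \ref{lem:chain} provides a central time in $[t_0+3K_0,\,t_0+4K_0]$, up to probability $e^{-3n}$. Applying Lemma \ref{lem:central} at each possible such time gives
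\begin{equation}\label{eq:two}
\PP(A_{ij}\mid\text{layers up to }t_0+3K_0)\le\bar\rho .
\end{equation}

Call $j$ \emph{crowded} if the trajectory of $x_j$ is close to that of another $x_l$ at some time in $[t_0,t_0+3K_0]$. Let $i,j,l$ be distinct. If $A_{ij}$ and $A_{il}$ hold and $j$ is not crowded, none of the three pairs is close in this interval. Up to probability $3e^{-3n}$, all three are then central at one of its $3K_0+1$ times. Lemma \ref{lem:central} for triples gives
\begin{equation}\label{eq:three}
\PP(A_{ij},\ A_{il},\ j\text{ not crowded})\le\bar\rho/M .
\end{equation}

Suppose a uniformly chosen $j$ is crowded with probability at least $e^{-4\eps n}$. A close pair merges up to sign in the next layer with probability at least $(1-p(\delta))^n\ge e^{-\eps n}$. So $j$ collides with probability at least $e^{-5\eps n}\ge2f$, as required.

Otherwise choose $i$ uniformly, and let $X$ count the $j\ne i$ that are not crowded and satisfy $A_{ij}$. Since $e^{-4\eps n}\bar\rho=\rho$, (\ref{eq:two}) gives $\E X\ge(N-1)\rho$. By (\ref{eq:two}) and (\ref{eq:three}),
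\[
\E X^2\le N\bar\rho+N^2\bar\rho/M\le2N^2\bar\rho/M .
\]
Hence $i$ collides with probability at least
\[
\frac{(\E X)^2}{\E X^2}\ge\frac{M\rho^2}{8\bar\rho}=\frac{\Pi e^{\eps n}}8\ge2f.\qedhere
\]
\end{proof}

{\bf The free energy at exponential depth:} We can now assemble the results.

\begin{proof}[Proof of Theorem \ref{thm:curve}]
The lower bound is (\ref{eq:lower}). Fix $\eta>0$ and a large $K$. If $R_K(L)>\phi_n(K)-\eta$, monotonicity gives $\phi_n(L)\le R_K(L)+\eta$. Otherwise Lemma \ref{lem:collapse} gives the same bound up to $o(1)$, since entropy is at most the logarithm of the size of the image.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Part (c) is in Lemma \ref{lem:moments}. For the rest we use Theorem \ref{thm:curve}. By monotonicity we may take $K$ large.

Since $P_K(R)\le e^{nR}\E Z_K$, we have $R_K(L)\ge\cE-\tau-o(1)$. By (\ref{eq:typ}),
\[
P_K(R)\ge\tfrac12\min\{1,e^{n(R-\phi_n(K)-\eps)}\},
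\]
so $R_K(L)\le(\phi_n(K)-\tau)_++2\eps$. This proves (a).

For (b), use $\min\{1,u\}\ge u-u^2$. For $0\le R\le r$ and $\eps<r$, Lemma \ref{lem:moments} gives $P_K(R)\ge\frac12e^{n(R-\cE-\eps)}$. So for $\tau>\cE-r$ and small $\eps$,
\begin{equation}\label{eq:line}
R_K(L)\le(\cE-\tau)_++2\eps .\qedhere
\end{equation}
\end{proof}

{\bf Reconstruction of a short signal:} In the setting of Theorem \ref{thm:mmse} the signal is determined by the output at every fixed depth. The transition is therefore invisible to the fixed-depth theory.

\begin{proof}[Proof of Theorem \ref{thm:mmse}]
The first layer moves the distance by the same binomial step as the others. Inputs $x$ and $-x$ never share an output. Take two inputs with $\bar d=\min\{d,1-d\}\ge1/k$. We claim that, for every $\eps>0$, they share an output at depth $L$ with probability at most
\begin{equation}\label{eq:pair}
n\,e^{-c_1n\sqrt{\bar d}}+L\,e^{-n(\cE-\eps)},
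\end{equation}
where $c_1>0$ is an absolute constant.

For $u\le1/50$ we have $p(u)\ge4u$. So if $\bar d\ge u$ at some time, then $\bar d\ge2u$ at the next, except with probability $2e^{-np(u)/8}$. Outside an event bounded by the first term of (\ref{eq:pair}), $\bar d$ therefore reaches $1/50$ within $\log_2n$ steps and stays at least $1/50$ for $K_0$ more. Take $\delta<1/50$. By Lemma \ref{lem:chain} the pair then becomes central, except with probability $e^{-3n}$.

From that point, split by the next close time as in Lemma \ref{lem:union}. By Lemmas \ref{lem:ball}, \ref{lem:chain} and \ref{lem:central}, the probability of a merger by time $L$ is at most
\[
L(K_0+1)e^{\delta n}V\,\E Z_{K_0+1}+Le^{-3n}.
\]
Lemma \ref{lem:moments}(a) and a small $\delta$ give (\ref{eq:pair}).

Choose $\gamma_0\le c_1/4$ with $\gamma_0\log2<r$. Since $H(d)\le2\sqrt d$, the first term of (\ref{eq:pair}) sums to $o(1)$ over all inputs other than $\pm x$. If $\tau<\cE-\gamma\log2$, so does the second. Then w.h.p.\ $x$ is the only input with output $y$.

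Now let $\cE-\gamma\log2<\tau<\cE$. Larger $\tau$ follow by data processing. Apply (\ref{eq:line}) and Lemma \ref{lem:collapse} to the layers after the first. The hypothesis of that lemma holds because $\phi_n(K)\ge\cE+r$. Thus w.h.p.\ there are at most $e^{n(\cE-\tau+3\eps)}$ outputs. The posterior is uniform on the preimage of $y$, which w.h.p.\ has at least
\[
2^ke^{-n(\cE-\tau+4\eps)}
\]
elements. For small $\eps$ this number is exponentially large.

Fix $\eta>0$. By (\ref{eq:pair}) and Hoeffding's inequality, the expected number of elements of the preimage whose overlap with $x$ exceeds $\eta$ is at most
\[
1+o(1)+2^ke^{-k\eta^2/2}e^{-n(\cE-\tau-\eps)}.
\]
For $\eps<\gamma\eta^2/10$ they form w.h.p.\ a vanishing fraction of the preimage. The MMSE equals one minus the expected overlap between $x$ and a posterior sample, so it tends to $1$.
\end{proof}

\end{document}
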